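# Online Contextual Decision-Making under Drift with a Least-Squares Dual Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online contextual decision-making with resource constraints, where a prediction model proposes decisions at given dual prices and a second algorithm sets the prices. The standard price update, mirror descent, contributes a term of order $\sqrt T$ to the regret bound on every instance. We ask for the smallest possible contribution, instance by instance.

We propose a price update based on least squares and prove a new type of guarantee for online linear optimization. For every gradient sequence, its regret against *every* comparator is $\mathcal O(\sqrt{W\log T}+\log T)$, where $W$ is the sum of squared deviations of its *own iterates* from their mean. The logarithm is optimal.

We then allow the context distribution to drift. Let $\Delta$ bound the sum of its squared total variation distances from a reference distribution. For every reference distribution and every $\Delta\in[\log T,T]$, our regret is at most the cumulative excess "Smart Predict-then-Optimize (SPO)" risk of the predictions plus a *constant* multiple of the unavoidable regret. The latter is the minimax regret, over horizons up to $T$, of a policy that knows the reference distribution, $\Delta$, and the current distribution. Our method knows none of these and needs no non-degeneracy, margin, or growth condition. For i.i.d. data with nonsingular consumption noise, a similar comparison holds against the optimal dynamic program, with a factor $\mathcal O(\log T)$.

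## 1 Introduction

Revenue management and online advertising require decisions whose rewards and resource consumption must be predicted from contextual information. The decision-maker then has two tasks. She must learn which decisions are good at given resource prices, and she must control the prices so that the resources last for the right amount of time.

Liu and Grigas (2022) assign these tasks to two algorithms. A prediction model is trained with a surrogate of the SPO loss of Elmachtoub and Grigas (2022), and prices are updated by mirror descent, following Agrawal and Devanur (2015). Their bound on total regret is the cumulative excess SPO risk plus $\mathcal O(\sqrt T)$. The second term remains even when predictions are perfect and the instance is easy, so it hides any learning rate faster than $t^{-1/2}$. Ideally, it would be the regret of the best policy that has nothing left to learn.

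In this work, we give one price update that achieves this ideal up to a constant factor under drift, and up to a logarithmic factor for i.i.d. data with nonsingular noise. The update regresses past resource imbalances on past prices. It then picks the price at which the fitted imbalance would cancel the accumulated one by the end of the horizon. It observes only realized consumption, so the prediction model may use full or bandit feedback.

Our starting point is a deterministic result: the regret of this update is controlled by the variance of its own iterates (Theorem 1). Prices far from optimal raise the dual objective, and this pays for their variance. The resulting bound involves one explicit modulus of the dual function (Theorem 2). We prove that the same modulus is a lower bound around *every* reference distribution (Theorem 3), and we give a corresponding result without drift (Theorem 4). For example, suppose the dual function grows quadratically and the distribution in round $t$ is at total variation distance $\delta_t$ from the reference. Then the control term is $\mathcal O(\log T+\sum_t\delta_t^2)$.

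Related problems have been studied in several settings. When rewards and consumption are seen before each decision, Balseiro et al. (2023) obtain regret $\mathcal O(\sqrt T+\sum_t\delta_t)$. Jiang et al. (2020) show that linear dependence on a related drift measure is optimal in the worst case. Faster i.i.d. rates are known under structural conditions, by re-solving (Jasin and Kumar, 2012; Li and Ye, 2022; Ma et al., 2022) and by first-order methods (Gao et al., 2025; Li and Zhang, 2026; Lyu, 2026). Besbes et al. (2022) and Zhang (2026) study degenerate families. Much of this work uses the hindsight optimum as a benchmark. That benchmark is smaller than ours, so on degenerate instances the guarantees are not directly comparable.

With unknown rewards and consumption, Slivkins et al. (2024) give a modular primal-dual method with $\tilde{\mathcal O}(\sqrt T)$ regret. Chen et al. (2024) and Ben Yahmed (2026) obtain faster regret under non-degeneracy, the latter with $\tilde{\mathcal O}(\sqrt T)$ constraint violation.

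The results closest to Theorem 1 are those of van Erven and Koolen (2016) and Cutkosky and Orabona (2018). They bound the regret against a comparator by the distances from the iterates to *that comparator*. Constraint violation corresponds to regret against distant comparators, for which such bounds are of order $\sqrt T$. Our notion of instance optimality is in the spirit of local minimax analysis (Zhu et al., 2016).

**Notation.** Norms are Euclidean, logarithms are natural, and $a_+=\max\{a,0\}$. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $C$ denotes an absolute constant. Optimizers are selected measurably. Throughout, $T\ge2$ and
$$\ell:=102\log(eT).$$

## 2 Online contextual convex optimization and preliminaries

We use the model of Liu and Grigas (2022), except that the context distribution may change over time. In round $t$, a tuple $(x_t,r_t,V_t)\in\mathbb R^p\times\mathbb R^d\times\mathbb R^{d\times m}$ is drawn from $P_t$, independently of the past. The decision-maker sees $x_t$ and chooses $w_t$ in a compact convex set $\mathcal S\subseteq\mathbb R^d$. She earns $r_t^\top w_t$ and observes at least her consumption $v_t:=V_t^\top w_t$. Let $\mathcal F_t$ contain all data and randomization through round $t$.

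**Assumption 2.1.** The distributions $P_t$ share one conditional law of $(r,V)$ given $x$. Under this law, rewards are uniformly bounded and $\|V^\top w\|\le D_v$ for all $w\in\mathcal S$.

We denote the conditional means by $\bar r(x)$ and $\bar V(x)$. Average consumption should lie in a nonempty closed convex set $\mathcal V$. It also earns a concave $L$-Lipschitz utility $u$ with $u(0)=0$. Given a penalty $\zeta>0$ and the distance function $d_{\mathcal V}$, define
$$U(v):=u(v)-\zeta d_{\mathcal V}(v),\qquad Y_t:=\sum_{s=1}^t r_s^\top w_s+t\,U\Big(\frac1t\sum_{s=1}^tv_s\Big).$$
The function $U$ is concave and $Z$-Lipschitz, where $Z:=L+\zeta$. We maximize $\mathbb E[Y_T]$, and we derive guarantees for hard and soft constraints in Section 4.

**Example 2.1.** In classical online resource allocation, the context is $(r,V)$ itself. Nothing needs to be predicted, and every change in the request distribution is a change in the context distribution.

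**Primal-dual formulation.** Let $\Lambda$ and $\Theta$ be the closures of the domains of the conjugates of $-u$ and $d_{\mathcal V}$. The price set $\Omega:=\Lambda+\zeta\Theta$ is compact and convex, lies in the ball of radius $Z$, and contains every subgradient of $-U$. Define
$$h(\omega):=\max_{\|z\|\le D_v}\{U(z)+\omega^\top z\}.$$
Any maximizer $z(\omega)$ is a subgradient of $h$ at $\omega$. For $\|v\|\le D_v$,
$$U(v)=\min_{\omega\in\Omega}\{h(\omega)-\omega^\top v\},\tag{1}$$
and every subgradient of $-U$ at $v$ attains the minimum. The dual function of a distribution $P$ is
$$F_P:=f_P+h,\qquad f_P(\omega):=\mathbb E_{P}\Big[\max_{w\in\mathcal S}(\bar r(x)-\bar V(x)\omega)^\top w\Big].$$

**Benchmark.** A static policy $\pi$ is a possibly randomized map from contexts to decisions. Let $\mathrm{rew}_t(\pi)$ and $\mathrm{con}_t(\pi)$ be its expected reward and consumption under $P_t$. We drop the subscript for i.i.d. data.

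**Definition 2.1.** For a horizon $k$, let $\mathrm{Reg}_k:=\mathrm{OPT}_k-\mathbb E[Y_k]$, where
$$\mathrm{OPT}_k:=\sup_{\pi_1,\dots,\pi_k}\Big\{\sum_{t=1}^k\mathrm{rew}_t(\pi_t)+k\,U\Big(\frac1k\sum_{t=1}^k\mathrm{con}_t(\pi_t)\Big)\Big\}.$$

The achievable pairs of expected reward and consumption form a convex set. Hence (1) and the minimax theorem give
$$\mathrm{OPT}_k=\min_{\omega\in\Omega}\sum_{t=1}^kF_{P_t}(\omega).\tag{2}$$
We next define the regret that cannot be attributed to prediction.

**Definition 2.2.** Fix a reference distribution $P$ and $\Delta\ge0$. Let $\mathcal N_k(P,\Delta)$ contain the sequences $(P_1,\dots,P_k)$ that share with $P$ a conditional law satisfying Assumption 2.1 and obey
$$\sum_{t=1}^k\mathrm{TV}(P_t,P)^2\le\Delta.$$
An *informed policy* knows $P$, $\Delta$, and $k$, is told $P_t$ before round $t$, and receives full feedback. The *control regret* is
$$\Gamma_T(P,\Delta):=\max_{k\le T}\ \inf_{\text{informed policies}}\ \sup_{\mathcal N_k(P,\Delta)}\mathrm{Reg}_k.$$

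These sequences may contain contexts that $P$ does not generate, and consumption may have either sign. An informed policy knows the present distribution but not the future ones. In particular, $\Gamma_T(P,0)$ is the largest regret of the optimal dynamic program over horizons up to $T$.

## 3 An online algorithm using predict-then-optimize and least squares

### 3.1 The prediction step and the SPO risk

A *learner* is any procedure that chooses $w_t$ from its past feedback, the current price $\omega_t$, and $x_t$. Define
$$\varepsilon_t(\omega):=f_{P_t}(\omega)-\mathbb E[(r_t-V_t\omega)^\top w_t\mid\mathcal F_{t-1}]\ge0,\qquad \mathcal L_T:=\mathbb E\sum_{t=1}^T\varepsilon_t(\omega_t).$$
If $w_t$ maximizes a predicted objective $(\hat r_t-\hat V_t\omega_t)^\top w$, then $\varepsilon_t(\omega_t)$ is exactly the excess SPO risk of the prediction model. Exact optimization in Example 2.1 gives $\mathcal L_T=0$.

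By (1), every policy and every fixed $\omega\in\Omega$ satisfy
$$\mathbb E[Y_k]\le\sum_{t=1}^kF_{P_t}(\omega)-\mathbb E\sum_{t=1}^k\varepsilon_t(\omega).\tag{3}$$
Thus no adaptive policy exceeds $\mathrm{OPT}_k$ in expectation.

### 3.2 Dual variable updates with least squares

We describe the update for online linear optimization over any compact convex set $\Omega$ of diameter at most $R$. In round $t$, the method chooses $\omega_t$ and then sees a gradient $g_t$, which may depend on $\omega_t$.

> **Algorithm 1: The least-squares dual method**
>
> Set $n_t:=T-t+\ell$, $S_0:=0$, and $q_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Set the target $p_t:=-S_{t-1}/n_{t-1}$.
> 2. If $t=1$, choose any $\omega_1\in\Omega$. Otherwise, choose
> $$\omega_t\in\arg\min_{\omega\in\Omega}\Big\{\Big(\frac1{t-1}+\frac1{n_{t-1}}\Big)S_{t-1}^\top\omega+\frac{\beta_{t-1}}2\|\omega-\bar\omega_{t-1}\|^2\Big\}.$$
> 3. Observe $g_t$ and let $\nu_t:=p_t-q_{t-1}(\omega_t)$. Set $\tilde g_t:=g_t$ if $\nu_t=0$, and otherwise set
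> $$\tilde g_t:=g_t+\frac{((p_t-g_t)^\top\nu_t)_+}{\|\nu_t\|^2}\,\nu_t.$$
> 4. Update the statistics
> $$\bar\omega_t:=\frac1t\sum_{s\le t}\omega_s,\qquad W_t:=\sum_{s\le t}\|\omega_s-\bar\omega_t\|^2,$$
> $$S_t:=\sum_{s\le t}\tilde g_s,\qquad A_t:=\sum_{s\le t}\tilde g_s^\top(\omega_s-\bar\omega_t).$$
> 5. Refit the model:
> $$\beta_t:=\frac{(A_t)_+}{W_t+R^2\ell},\qquad q_t(\omega):=\frac{S_t}t+\beta_t(\omega-\bar\omega_t).$$

The function $q_t$ is a ridge regression of gradients on prices, with one nonnegative slope. The objective in Step 2 has gradient $q_{t-1}(\omega)-p_t$, so the forecast equals the target whenever $\Omega$ permits it. Step 3 corrects for the boundary of $\Omega$. Using running sums, a round costs $\mathcal O(m)$ operations and one projection onto $\Omega$, or one linear minimization if the slope is zero.

The ingredients have precedents. Choosing an input by inverting a fitted regression goes back to Anderson and Taylor (1976) and Lai and Robbins (1982). The target is the one used by re-solving policies, and Step 3 resembles the constraint reduction of Cutkosky (2020). Our proof also uses the standard stability calculation for online ridge regression (Azoury and Warmuth, 2001). To our knowledge, the following guarantee is new.

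**Theorem 1.**

*(a) Suppose $\|g_t\|\le G$ for all $t$. For every $t\le T$, Algorithm 1 satisfies*
$$\max_{\omega\in\Omega}\sum_{s=1}^tg_s^\top(\omega_s-\omega)\le G\sqrt{\ell W_t}+GR\sqrt{\ell(T-t)}+2GR\ell.$$
*In particular, its final regret is at most $G\sqrt{\ell W_T}+2GR\ell$.*

*(b) Suppose a deterministic algorithm on $[-1,1]$ has final regret at most $\sqrt{bW_T}+b$ for every gradient sequence in $[-1,1]$. Then $b\ge\frac3{128}\log T$.*

The right-hand side in (a) does not depend on the comparator. Also, $W_t\le\sum_{s\le t}\|\omega_s-\omega^*\|^2$ for every $\omega^*$. We can therefore measure movement around the optimal price while competing with the extreme prices that enforce feasibility.

> **Algorithm 2: Online contextual decision-making**
>
> For $t=1,\dots,T$:
>
> 1. Obtain $\omega_t$ from Algorithm 1, run with $R=2Z$.
> 2. Observe $x_t$ and make the learner's decision $w_t$ at price $\omega_t$.
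> 3. Give the learner its feedback, and give Algorithm 1 the gradient $g_t:=z(\omega_t)-v_t$.

## 4 Regret bounds and analysis

Fix a reference distribution $P$ and a minimizer $\omega^*$ of $F_P$ over $\Omega$. Let $\mathrm{gap}(\omega):=F_P(\omega)-F_P(\omega^*)$. For $s>0$, define
$$\mathcal C(s):=\sup_{\omega\in\Omega\setminus\{\omega^*\}}\min\Big\{\frac{s\|\omega-\omega^*\|^2}{\mathrm{gap}(\omega)},\ \|\omega-\omega^*\|\sqrt{sT}\Big\}.$$
Division by zero gives $+\infty$, and an empty supremum is zero.

**Theorem 2.** *For every $P$, every $\Delta\ge0$, every sequence in $\mathcal N_T(P,\Delta)$, and every learner, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\mathcal L_T+\mathcal C\big(8D_v^2(\ell+\Delta)\big)+8ZD_v\ell.\tag{4}$$

We always have $\mathcal C(s)\le2Z\sqrt{sT}$. In the i.i.d. worst case, the bound therefore loses a factor $\sqrt{\log T}$ relative to mirror descent. If $\mathrm{gap}(\omega)\ge\kappa\|\omega-\omega^*\|^2$, then $\mathcal C(s)\le s/\kappa$. A drift of $T^{-1/3}$ per round then costs $\mathcal O(T^{1/3})$, where a bound linear in the drift gives $\mathcal O(T^{2/3})$.

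**Optimality under drift.** Our main theorem compares (4) with the control regret of each individual instance.

**Assumption 4.1.** The set $\mathcal S$ is not contained in a set of the form $\{cw:c>0\}$. Under $P$, almost surely $\|V^\top w\|\le D_v/2$ for all $w\in\mathcal S$.

The first condition holds if $\mathcal S$ contains two linearly independent decisions, or zero and another decision. The second leaves room to perturb $P$ and can be arranged by doubling $D_v$.

**Theorem 3.** *Suppose Assumption 4.1 holds and $2\le\Delta\le T$. Then*
$$\mathcal C(D_v^2\Delta)\le C\big(\Gamma_T(P,\Delta)+ZD_v\Delta\big).\tag{5}$$
*Consequently, for every sequence in $\mathcal N_T(P,\Delta)$ and every learner, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\mathcal L_T+C\Big(1+\frac{\log T}\Delta\Big)\big(\Gamma_T(P,\Delta)+ZD_v\Delta\big).\tag{6}$$
*If additionally $\Delta\ge\log T$ and $U$ is not affine on the ball of radius $D_v/2$, then*
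$$\mathrm{Reg}_T\le\mathcal L_T+C_U\,\Gamma_T(P,\Delta),\tag{7}$$
*where $C_U$ depends only on $U$, $Z$, and $D_v$.*

An informed policy can run Algorithm 2 with $\mathcal L_T=0$. Hence (4) and (5) also determine the control regret itself. For $\max\{2,\log T\}\le\Delta\le T$,
$$\Gamma_T(P,\Delta)+ZD_v\Delta\ \asymp\ \mathcal C(D_v^2\Delta)+ZD_v\Delta,$$
with absolute constants that do not depend on the number of resources.

**Optimality for i.i.d. data.** When $\Delta=0$, the lower bound must come from the randomness of consumption.

**Assumption 4.2.** There are $\sigma,\epsilon_0>0$ such that, for every finite list of static policies $\pi_1,\dots,\pi_k$,
$$\frac1k\sum_i\mathrm{rew}(\pi_i)+U\Big(\frac1k\sum_i\mathrm{con}(\pi_i)\Big)\ge F_P(\omega^*)-\epsilon_0
\quad\Longrightarrow\quad
\frac1k\sum_i\mathrm{Cov}(V^\top\pi_i(x))\succeq\sigma^2I_m.$$

For example, consider a knapsack instance with $u=0$ and a positive optimal value. Suppose the entries of $V$ are conditionally independent given $x$, with variances at least $c>0$. Then $\mathrm{Cov}(V^\top w\mid x)\succeq c\|w\|^2I_m$. A near-optimal list earns reward bounded away from zero, so its average of $\mathbb E\|w\|^2$ is bounded away from zero and the assumption holds.

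**Theorem 4.** *Suppose the data are i.i.d. from $P$ and Assumption 4.2 holds. Let $k_0:=\lceil\max\{6ZD_v/\epsilon_0,\,2D_v/\sigma\}^2\rceil$. Then*
$$\mathcal C(\sigma^2)\le C\big(\Gamma_T(P,0)+Z\sigma\sqrt{k_0}\big).$$
*Consequently, for every learner, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\mathcal L_T+C\,\frac{D_v^2}{\sigma^2}\,\log T\,\big(\Gamma_T(P,0)+Z\sigma\sqrt{k_0}\big).$$

**Remark 4.1.** Every price update needs some noise condition for this comparison. Take $u=0$, $\mathcal V=(-\infty,1/2]$, and mixtures of two actions. The first earns $1$ and has Bernoulli$(1/2)$ consumption. The second earns $1-1/T$ and consumes exactly $1/2$, so $\Gamma_T(P,0)\le1$. A perfect predictor selects the first action at every price and has regret of order $\zeta\sqrt T$.

**Hard constraints.** Suppose $\mathcal V$ contains the ball of radius $B_{\mathcal V}>0$ about zero. We stop at the first time $\tau$ with $\frac1T\sum_{t\le\tau}v_t\notin\mathcal V$, and set $\tau=T$ if there is none. The objective is
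$$H:=\sum_{t\le\tau}r_t^\top w_t+T\,u\Big(\frac1T\sum_{t\le\tau}v_t\Big).$$
For i.i.d. data, let $\mathrm{OPT}:=\sup\{\mathrm{rew}(\pi)+u(\mathrm{con}(\pi)):\mathrm{con}(\pi)\in\mathcal V\}$ be the benchmark of Liu and Grigas (2022).

**Theorem 5.** *In the setting of Theorem 2, suppose $\zeta B_{\mathcal V}\ge2\max_tF_{P_t}(\omega^*)$. Then $\mathrm{OPT}_T-\mathbb E[H]$ is at most the right-hand side of (4) plus $8Z^2D_v^2\ell/(\zeta B_{\mathcal V})$. For i.i.d. data with $0\in\mathcal S$, the condition holds whenever $\zeta\ge2\,\mathrm{OPT}/B_{\mathcal V}$, and then $\mathrm{OPT}_T=T\cdot\mathrm{OPT}$.*

In the latter case, any stopped policy can be continued with the zero decision, at a total penalty of at most $\zeta D_v$. Thus $\Gamma_T(P,0)$ exceeds its hard-constraint counterpart by at most $\zeta D_v$. The $\mathcal O(\log T)$ comparison of Theorem 4 therefore extends to the hard-constrained dynamic program.

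**Soft constraints.** For i.i.d. data, suppose that relaxing $\mathcal V$ by a distance $\epsilon$ raises $\mathrm{OPT}$ by at most $\zeta_{\mathrm{OPT}}\epsilon$, as Liu and Grigas (2022) assume. Take $\zeta\ge2\zeta_{\mathrm{OPT}}$, so that $\mathrm{OPT}_T=T\cdot\mathrm{OPT}$. Let $r_{\rm avg}$ and $v_{\rm avg}$ be the average reward and consumption. Jensen's inequality gives $\mathbb E[r_{\rm avg}+u(v_{\rm avg})]\le\mathrm{OPT}+\zeta_{\mathrm{OPT}}\mathbb E[d_{\mathcal V}(v_{\rm avg})]$. Hence
$$\mathrm{OPT}-\mathbb E[r_{\rm avg}+u(v_{\rm avg})]\le\frac{\mathrm{Reg}_T}T,\qquad \mathbb E[d_{\mathcal V}(v_{\rm avg})]\le\frac{2\,\mathrm{Reg}_T}{\zeta T}.$$

**Prediction models.** Liu and Grigas (2022) assume that, after $n$ i.i.d. samples, the expected supremum over prices of the excess SPO risk is at most $\kappa_{\rm risk}n^{-\alpha}$. This gives $\mathcal L_T\le\mathcal O(1)+\kappa_{\rm risk}\sum_{t<T}t^{-\alpha}$, so their prediction step can be used unchanged. Fast rates also follow from a margin condition, as in Hu et al. (2022). It suffices to impose it at the single price $\omega^*$.

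**Corollary 1.** *Let the data be i.i.d. and let $\mathcal S$ be a polytope. Let $M(x)$ be the difference between the values of $(\bar r(x)-\bar V(x)\omega^*)^\top w$ at its best and second-best vertices. Suppose $P(M(x)\le s)\le\kappa s$ for all $s\ge0$.*

*Suppose the learner selects a vertex maximizing a predicted objective. Let $\gamma_t$ be an $\mathcal F_{t-1}$-measurable bound on the error in the predicted difference between the mean values of any two decisions, uniformly over contexts, at price $\omega_t$. With $E:=\mathbb E\sum_t\gamma_t^2$,*
$$\mathrm{Reg}_T\le\kappa E+\Big(1+\frac{\kappa^2E}\ell\Big)\mathcal C(8D_v^2\ell)+8ZD_v\ell.$$

At the parametric rate $\mathbb E\gamma_t^2=\mathcal O(1/t)$, and under Assumption 4.2, the entire regret is thus $\mathcal O((1+\Gamma_T(P,0))\log T)$.

## 5 Conclusions and further directions

We gave a price update whose regret is bounded by the variance of its own iterates. With this update, the regret of online contextual decision-making splits into the excess SPO risk and a control term. Once the drift budget reaches $\log T$, the control term is optimal up to a constant on every instance.

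Three questions remain. We do not know whether the factor $1+(\log T)/\Delta$ in (6) is necessary for small $\Delta$, since Theorem 1(b) does not settle this. Our comparison takes a maximum over horizons up to $T$, and it would be interesting to compete at the single horizon $T$. Finally, Remark 4.1 suggests that instances with singular noise call for predicting the variance of consumption as well as its mean. We have not optimized constants or evaluated the method numerically.

## References

- S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.
- T. W. Anderson and J. B. Taylor. Some experimental results on the statistical properties of least squares estimates in control problems. *Econometrica*, 1976.
- K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
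- S. R. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.
- A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
- O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078, 2022.
- Z. Chen, R. Ai, M. Yang, Y. Pan, C. Wang, and X. Deng. Contextual decision-making with knapsacks beyond the worst case. *NeurIPS*, 2024.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.
- W. Gao, D. Ge, C. Sun, C. Xue, and Y. Ye. Beyond $\mathcal O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.
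- Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 2022.
- N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.
- S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 2012.
- J. Jiang, X. Li, and J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv preprint, 2020.
- T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.
- M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.
- X. Li and Y. Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research*, 2022.
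- H. Liu and P. Grigas. Online contextual decision-making with a smart predict-then-optimize method. arXiv:2206.07316, 2022.
- J. Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.
- W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399, 2022.
- A. Slivkins, X. Zhou, K. A. Sankararaman, and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484, version of 2024.
- T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.
- J. Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.
- Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

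## A Proofs in Section 3

### A.1 Proof of Theorem 1(a)

Algorithm 1 commutes with rescaling prices and gradients, so we may take $G=R=1$. Let $\rho_t:=\tilde g_t-q_{t-1}(\omega_t)$ be the forecast error, and set $W_0:=0$.

*The boundary correction.* Optimality in Step 2 gives $\nu_t^\top(\omega_t-\omega)\ge0$ for all $\omega\in\Omega$. This also holds at $t=1$, where $\nu_1=0$. Therefore,
$$g_t^\top(\omega_t-\omega)\le\tilde g_t^\top(\omega_t-\omega).\tag{8}$$
Step 3 makes $\tilde g_t-p_t$ the projection of $g_t-p_t$ onto $\{y:y^\top\nu_t\ge0\}$. Since $\rho_t=(\tilde g_t-p_t)+\nu_t$, we obtain
$$\|\tilde g_t-p_t\|\le\min\{\|g_t-p_t\|,\ \|\rho_t\|\}.\tag{9}$$

*The regression.* On the convex set of maps $q(\omega)=b+\beta\omega$ with $b\in\mathbb R^m$ and $\beta\ge0$, define
$$J_t(q):=\sum_{s\le t}\big(\|\tilde g_s\|^2-\|\tilde g_s-q(\omega_s)\|^2\big)-\ell\beta^2.$$
For $t\ge1$, writing $q(\omega)=b'+\beta(\omega-\bar\omega_t)$ gives
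$$J_t(q)=2S_t^\top b'-t\|b'\|^2+2\beta A_t-\beta^2(W_t+\ell).$$
Thus $q_t$ maximizes $J_t$, with value
$$J_t^*=\frac{\|S_t\|^2}t+\beta_t^2(W_t+\ell).$$
Likewise, $q_0$ maximizes $J_0$, with value $J_0^*=0$.

Write $\psi(\omega):=q_t(\omega)-q_{t-1}(\omega)=c+a(\omega-\bar\omega_t)$. The function $J_{t-1}$ is a concave quadratic, so first-order optimality of $q_{t-1}$ yields
$$J_{t-1}(q_t)\le J_{t-1}^*-\sum_{s<t}\|\psi(\omega_s)\|^2-\ell a^2.$$
Adding the term $\|\tilde g_t\|^2-\|\rho_t-\psi(\omega_t)\|^2$ of round $t$ gives
$$J_t^*-J_{t-1}^*\le\|\tilde g_t\|^2-\|\rho_t\|^2+2\rho_t^\top c+2a\rho_t^\top(\omega_t-\bar\omega_t)-t\|c\|^2-a^2(W_t+\ell).$$
We maximize over $c$ and $a$. Since a mean minimizes the sum of squared distances, $\|\omega_t-\bar\omega_t\|^2\le W_t-W_{t-1}$. Hence
$$J_t^*-J_{t-1}^*\le\|\tilde g_t\|^2-\|\rho_t\|^2+\|\rho_t\|^2\Big(\frac1t+\frac{W_t-W_{t-1}}{W_t+\ell}\Big).\tag{10}$$

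*The remaining horizon.* We have $S_{t-1}=-(n_t+1)p_t$ and $S_t=-n_tp_t+(\tilde g_t-p_t)$. Expanding the squares gives
$$\frac{\|S_t\|^2}{n_t}-\frac{\|S_{t-1}\|^2}{n_{t-1}}=\Big(1+\frac1{n_t}\Big)\|\tilde g_t-p_t\|^2-\|\tilde g_t\|^2.\tag{11}$$

*The potential.* Let $\Phi_t:=J_t^*+\|S_t\|^2/n_t$, so that $\Phi_0=0$. Adding (10) and (11) and using (9), we find
$$\Phi_t-\Phi_{t-1}\le\frac{\|\tilde g_t-p_t\|^2}{n_t}+\|\rho_t\|^2\Big(\frac1t+\frac{W_t-W_{t-1}}{W_t+\ell}\Big).\tag{12}$$

We prove by induction that $\Phi_t\le\ell$. Suppose this holds before round $t$. For each $s\le t$, we then have $\|p_s\|^2\le\ell/n_{s-1}\le1$, and the slope of $q_{s-1}$ is at most $1$. By (9), $\|\tilde g_s-p_s\|\le2$ and $\|\tilde g_s\|\le3$. It follows that $\|q_{s-1}(\omega_s)\|\le4$ and $\|\rho_s\|\le7$. Summing (12) and using $W_t\le T$ gives
$$\Phi_t\le4\sum_{s\le t}\frac1{n_s}+49\sum_{s\le t}\frac1s+49\log\Big(1+\frac{W_t}\ell\Big)\le102\log(eT)=\ell.$$

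This bound implies $A_t\le\sqrt{\ell(W_t+\ell)}$ and $\|S_t\|\le\sqrt{\ell n_t}$. Finally, (8) gives
$$\sum_{s\le t}g_s^\top(\omega_s-\omega)\le A_t+S_t^\top(\bar\omega_t-\omega)\le\sqrt{\ell W_t}+\sqrt{\ell(T-t)}+2\ell.\qquad\square$$

### A.2 Proof of Theorem 1(b)

Let $\xi_t$ be independent uniform signs, and set $g_t=(\omega_t+\xi_t)/2$ and $S=\sum_tg_t$. The expected regret is $\frac12\mathbb E\sum_t\omega_t^2+\mathbb E|S|$. Since $\sqrt{bW_T}\le\frac14\sum_t\omega_t^2+b$, the assumed guarantee implies
$$2b\ge\tfrac14\mathbb E\sum_t\omega_t^2+\mathbb E|S|.$$

Let $c_t=1/(4(T-t+1))$. Let $M_t$ be the martingale $\sum_{s\le t}c_s\xi_s$, stopped when its absolute value first reaches $1/2$. Then $|M_T|\le1$. By Kolmogorov's inequality, it stops with probability at most $4\sum_tc_t^2\le1/2$. Hence
$$\mathbb E|S|\ge\mathbb E[M_TS]\ge\sum_t\big(\tfrac12\mathbb E[\omega_tM_{t-1}]+\tfrac14c_t\big).$$
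Also, $\mathbb EM_{t-1}^2\le\sum_{s<t}c_s^2\le c_t/4$. Using $\omega^2/4+\omega M/2\ge-M^2/4$, we conclude that $2b\ge\frac3{16}\sum_tc_t\ge\frac3{64}\log T$. $\square$

## B Proofs in Section 4

### B.1 Useful lemmas

**Lemma 1.** *The function $\mathcal C$ is nondecreasing, and $\mathcal C(cs)\le c\,\mathcal C(s)$ for $c\ge1$. For any $k\le T$ and $\omega_1,\dots,\omega_k\in\Omega$,*
$$\Big(s\sum_{t\le k}\|\omega_t-\omega^*\|^2\Big)^{1/2}-\sum_{t\le k}\mathrm{gap}(\omega_t)\le\mathcal C(s).$$

*Proof.* The first two claims follow from the definition. Put $K=\mathcal C(s)$. For each $\omega\ne\omega^*$, one of the two terms defining $\mathcal C$ is at most $K$. Thus every $\omega\in\Omega$ satisfies
$$s\|\omega-\omega^*\|^2\le K\,\mathrm{gap}(\omega)+K^2/T.$$
With $Q=\sum_t\mathrm{gap}(\omega_t)$, the square root in the statement is at most $\sqrt{KQ+K^2}\le K+Q/2$. $\square$

**Lemma 2.** *In the setting of Theorem 2, let $\mathcal B$ be the right-hand side of (4). For every stopping time $1\le\tau\le T$,*
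$$\mathbb E\Big[\sum_{t\le\tau}F_{P_t}(\omega^*)-Y_\tau\Big]\le\mathcal B+4ZD_v\,\mathbb E\sqrt{\ell(T-\tau)}.$$

*Proof.* By (1) and the subgradient inequality for $h$ at each $\omega_t$,
$$Y_\tau\ge\sum_{t\le\tau}\big[(r_t-V_t\omega_t)^\top w_t+h(\omega_t)\big]-\max_{\omega\in\Omega}\sum_{t\le\tau}g_t^\top(\omega_t-\omega).$$
Both $\omega_t$ and the event $\{\tau\ge t\}$ are $\mathcal F_{t-1}$-measurable. The first sum therefore has expectation $\mathbb E\sum_{t\le\tau}[F_{P_t}(\omega_t)-\varepsilon_t(\omega_t)]$.

Let $a_t=\|\omega_t-\omega^*\|$ and $\delta_t=\mathrm{TV}(P_t,P)$. For each context, $\max_w(\bar r(x)-\bar V(x)\omega)^\top w$ is $D_v$-Lipschitz in $\omega$. Hence
$$F_{P_t}(\omega_t)-F_{P_t}(\omega^*)\ge\mathrm{gap}(\omega_t)-2D_v\delta_ta_t.$$
Apply Theorem 1(a) with $G=2D_v$ and $R=2Z$, and use $W_\tau\le\sum_{t\le\tau}a_t^2$. The left-hand side of the lemma is at most
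$$\mathbb E\Big[\sum_{t\le\tau}\big(\varepsilon_t(\omega_t)+2D_v\delta_ta_t-\mathrm{gap}(\omega_t)\big)+2D_v\Big(\ell\sum_{t\le\tau}a_t^2\Big)^{1/2}\Big]+8ZD_v\ell+4ZD_v\mathbb E\sqrt{\ell(T-\tau)}.\tag{13}$$
By Cauchy–Schwarz, the two terms containing $a_t$ sum to at most $\big(8D_v^2(\ell+\Delta)\sum_{t\le\tau}a_t^2\big)^{1/2}$. Lemma 1 completes the proof. $\square$

The next lemma embeds a choice between spending and saving (cf. Immorlica et al., 2022) in an arbitrary instance.

**Lemma 3.** *Suppose Assumption 4.1 holds. Let $k$ be a positive even integer, $\delta\in(0,1]$, $\omega'\in\Omega$, and $a=\|\omega'-\omega^*\|$. Suppose $\mathrm{gap}(\omega')<\delta D_va/32$. There are two sequences in $\mathcal N_k(P,k\delta^2)$ such that every informed policy has regret at least $k\delta D_va/128$ on one of them.*

*Proof.* Assumption 4.1 and convexity provide a linear functional $b$ that vanishes at some point of $\mathcal S$ but not on all of $\mathcal S$. Normalize it so that $|b|\le1$ on $\mathcal S$ and $\max_{\mathcal S}b=1$. Set
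$$\theta=\frac{\omega'-\omega^*}a,\qquad y(\omega)=\theta^\top\Big(\omega-\frac{\omega'+\omega^*}2\Big).$$
Thus $y(\omega')=a/2$ and $y(\omega^*)=-a/2$.

The function $f_P$ is convex and $(D_v/2)$-Lipschitz on $\mathbb R^m$. Optimality of $\omega^*$ therefore provides $-z^*\in\partial f_P(\omega^*)$ with $\|z^*\|\le D_v/2$ and
$$0\le h(\omega)-h(\omega^*)-z^{*\top}(\omega-\omega^*)\le\mathrm{gap}(\omega)\qquad(\omega\in\Omega).\tag{14}$$
The first inequality is the optimality condition. The second is the subgradient inequality for $f_P$.

*The two sequences.* We use two kinds of deterministic arrivals.

- For $\|z\|\le D_v$, arrival $\mathsf A(z)$ earns $ZD_v\,b(w)$ and consumes $b(w)z$. Its best value at a price $\omega\in\Omega$ is $ZD_v-\omega^\top z$.
- Arrival $\mathsf B$ earns $-\frac{D_v}8\theta^\top(\omega'+\omega^*)\,b(w)$ and consumes $-\frac{D_v}4b(w)\theta$. Its value at price $\omega$ is $\frac{D_v}4b(w)y(\omega)$.

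Each of the four arrivals used below receives its own context, chosen outside the atoms of $P$. In the first $k/2$ rounds, both sequences use the mixture
$$(1-\delta)P+\tfrac\delta2\mathsf A(2z^*)+\tfrac\delta2\mathsf B.$$
In the remaining rounds, sequence $\pm$ uses
$$(1-\delta)P+\delta\,\mathsf A\big(z^*\pm\tfrac{D_v}2\theta\big).$$
Both sequences belong to $\mathcal N_k(P,k\delta^2)$.

*Their optimal prices.* Let $\eta=\delta D_v/8$ and $c(y)=\max_{w\in\mathcal S}b(w)y$, so that $0\le c(y)\le|y|$. Define
$$\chi(\omega)=(1-\delta)\,\mathrm{gap}(\omega)+\delta\big[h(\omega)-h(\omega^*)-z^{*\top}(\omega-\omega^*)\big].$$
By (14), $0\le\chi\le\mathrm{gap}$. Up to an additive constant, the sum of the dual functions of sequence $\pm$ equals $\frac{k\eta}2\Psi_\pm$, where
$$\Psi_\pm(\omega)=\frac{2\chi(\omega)}\eta+c(y(\omega))\mp4y(\omega).$$
The hypothesis gives $2\chi(\omega')/\eta<a/2$. Therefore $\Psi_+(\omega')<-a$, and also $\Psi_-(\omega^*)<-a$. Since $\Psi_\pm\ge\mp4y$, any minimizers $\omega_\pm$ satisfy
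$$y(\omega_+)>a/4,\qquad y(\omega_-)<-a/4.$$

*The regret.* By (2) and (3), the regret on sequence $\pm$ is at least $\mathbb E\sum_{t\le k/2}\varepsilon_t(\omega_\pm)$. During these rounds, the policy has the same law under both sequences. Every context contributes nonnegatively to each excess risk.

On arrival $\mathsf B$, a decision $w$ loses at least $\frac{D_va}{16}(1-b(w))$ at price $\omega_+$ and at least $\frac{D_va}{16}b(w)_+$ at price $\omega_-$. These losses sum to at least $D_va/16$. The expected number of such arrivals is $k\delta/4$, so the two regrets sum to at least $k\delta D_va/64$. $\square$

**Lemma 4.** *In the setting of Theorem 4, for every $k\ge k_0$ and $\omega\in\Omega$,*
$$\inf_{\text{informed policies}}\mathrm{Reg}_k\ge\frac{\sigma\sqrt k}{80}\|\omega-\omega^*\|-k\,\mathrm{gap}(\omega).$$

*Proof.* We may assume $a:=\|\omega-\omega^*\|>0$, and we set $\theta=(\omega-\omega^*)/a$. Let $\pi_t$ be the decision rule in round $t$, conditional on $\mathcal F_{t-1}$. Define the martingales
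$$N_t=\sum_{s\le t}(v_s-\mathrm{con}(\pi_s)),\qquad X_t=\theta^\top N_t.$$
Apply (1) at $\omega^*$ and at $\omega$, and drop the nonnegative excess risks. This gives
$$Y_k\le kF_P(\omega^*)+M_k-\big(aX_k-k\,\mathrm{gap}(\omega)\big)_+,$$
where $M_k$ is the martingale part of $\sum_t(r_t-V_t\omega^*)^\top w_t$. Since $\mathbb EX_k=0$,
$$\mathrm{Reg}_k\ge\tfrac a2\mathbb E|X_k|-k\,\mathrm{gap}(\omega).\tag{15}$$

We have $\mathbb E\|N_k\|\le D_v\sqrt k$. Repeating a nearly optimal static policy shows that the infimum in the lemma is at most $ZD_v\sqrt k$. We may therefore restrict attention to policies with regret at most $2ZD_v\sqrt k$.

For such a policy, the static value of the list $(\pi_1,\dots,\pi_k)$ falls short of $F_P(\omega^*)$ by a nonnegative amount with expectation at most $3ZD_v/\sqrt k\le\epsilon_0/2$. By Markov's inequality and Assumption 4.2, the predictable variation satisfies $\langle X\rangle_k\ge\sigma^2k$ with probability at least $1/2$.

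Put $s=\sigma\sqrt k\ge2D_v$. Let $\tau$ be the first time that $\langle X\rangle_t\ge s^2$, or $k$ if there is none. Then $\mathbb EX_\tau^2\ge s^2/2$ and $\langle X\rangle_\tau\le2s^2$. The increments of $X$ are bounded by $s$, so $\exp(\pm X_t/s-\langle X\rangle_t/s^2)$ are supermartingales. Hence $\mathbb E\cosh(X_\tau/s)\le e^2$ and $\mathbb EX_\tau^4\le24e^2s^4$. By optional stopping and Hölder's inequality,
$$\mathbb E|X_k|\ge\mathbb E|X_\tau|\ge\frac{(\mathbb EX_\tau^2)^{3/2}}{(\mathbb EX_\tau^4)^{1/2}}\ge\frac s{40}.$$
Substituting into (15) proves the lemma. $\square$

### B.2 Proof of Theorem 2

By (2), $\mathrm{OPT}_T\le\sum_tF_{P_t}(\omega^*)$. Apply Lemma 2 with $\tau=T$. $\square$

### B.3 Proof of Theorem 3

Fix $\omega'\in\Omega\setminus\{\omega^*\}$, put $a=\|\omega'-\omega^*\|$, and define
$$k_1=\min\Big\{T,\ \Delta\Big(\frac{D_va}{64\,\mathrm{gap}(\omega')}\Big)^2\Big\}.$$
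The term for $\omega'$ in $\mathcal C(D_v^2\Delta)$ is at most $64D_va\sqrt{\Delta k_1}$. If $k_1<2\Delta$, this is at most $192ZD_v\Delta$, because $a\le2Z$.

Otherwise, let $k$ be the largest even integer not exceeding $k_1$. Then $k\ge k_1/2\ge\Delta$, so $\delta:=\sqrt{\Delta/k}\le1$. Moreover, $\mathrm{gap}(\omega')\le\delta D_va/64$. Lemma 3 yields
$$\Gamma_T(P,\Delta)\ge\frac{D_va\sqrt{\Delta k}}{128}\ge\frac{D_va\sqrt{\Delta k_1}}{182}.$$
Taking the supremum over $\omega'$ proves (5). Lemma 1 gives $\mathcal C(8D_v^2(\ell+\Delta))\le8(1+\ell/\Delta)\,\mathcal C(D_v^2\Delta)$, so (6) follows from (4).

For (7), it suffices to show that $\Gamma_T(P,\Delta)\ge c_U\Delta$ for some $c_U>0$ depending only on $U$ and $D_v$. Since $U$ is not affine on the ball of radius $D_v/2$, this ball contains points $z,z'$ with $\|z-z'\|<D_v/32$ at which $-U$ has distinct subgradients $\omega,\omega'$. Otherwise, a selection of subgradients would be locally constant, and hence constant on the ball.

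Consider the reference distribution $\mathsf A(z)$. By (1), $\omega$ minimizes its dual function, and its gap at $\omega'$ is
$$U(z')-U(z)+\omega'^\top(z'-z)\le(\omega'-\omega)^\top(z'-z)<\frac{D_v\|\omega'-\omega\|}{32}.$$
Apply Lemma 3 to this reference, with $\delta=1$ and $k$ the largest even integer not exceeding $\Delta$. The resulting sequences use only four contexts, which we may choose outside the atoms of $P$. They then belong to $\mathcal N_k(P,\Delta)$, because total variation is at most one. The proof of Lemma 3 uses only that the policy is not told future distributions. Therefore,
$$\Gamma_T(P,\Delta)\ge\frac{D_v\|\omega'-\omega\|}{256}\,\Delta.\qquad\square$$

### B.4 Proof of Theorem 4

Fix $\omega\in\Omega\setminus\{\omega^*\}$, put $a=\|\omega-\omega^*\|$, and define
$$k_1=\min\Big\{T,\ \Big(\frac{\sigma a}{160\,\mathrm{gap}(\omega)}\Big)^2\Big\}.$$
The term for $\omega$ in $\mathcal C(\sigma^2)$ is at most $160\sigma a\sqrt{k_1}$. If $k_1<k_0$, this is at most $320Z\sigma\sqrt{k_0}$. Otherwise, Lemma 4 with $k=\lfloor k_1\rfloor\ge k_1/2$ gives $\Gamma_T(P,0)\ge\sigma a\sqrt k/160$. This proves the bound on $\mathcal C(\sigma^2)$.

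Since $\sigma\le D_v$, Lemma 1 gives $\mathcal C(8D_v^2\ell)\le8\ell(D_v/\sigma)^2\,\mathcal C(\sigma^2)$. Substitute this into (4). The last term of (4) is absorbed because $\sigma\sqrt{k_0}\ge2D_v$. $\square$

### B.5 Proof of Theorem 5

Let $\bar v=\frac1\tau\sum_{t\le\tau}v_t$. For every $z\in\mathcal V$, convexity shows that $\mathcal V$ contains the ball of radius $(1-\tau/T)B_{\mathcal V}$ about $(\tau/T)z$. If $\tau<T$, then $(\tau/T)\bar v\notin\mathcal V$, and hence
$$\tau\,d_{\mathcal V}(\bar v)\ge(T-\tau)B_{\mathcal V}.$$
This inequality is trivial when $\tau=T$. Concavity and $u(0)=0$ give $T\,u(\tau\bar v/T)\ge\tau u(\bar v)$. Thus $H\ge Y_\tau+\zeta B_{\mathcal V}(T-\tau)$.

By (2), the condition on $\zeta$, and Lemma 2,
$$\mathrm{OPT}_T-\mathbb E[H]\le\mathcal B+\mathbb E\Big[4ZD_v\sqrt{\ell(T-\tau)}-\frac{\zeta B_{\mathcal V}}2(T-\tau)\Big]\le\mathcal B+\frac{8Z^2D_v^2\ell}{\zeta B_{\mathcal V}}.$$

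For the last claim, take any static policy $\pi$ and let $\epsilon=d_{\mathcal V}(\mathrm{con}(\pi))$. Since $0\in\mathcal S$, scaling its decisions by $B_{\mathcal V}/(B_{\mathcal V}+\epsilon)$ gives a feasible policy. By concavity,
$$\mathrm{rew}(\pi)+u(\mathrm{con}(\pi))\le\mathrm{OPT}\,(1+\epsilon/B_{\mathcal V})\le\mathrm{OPT}+\zeta\epsilon.$$
It follows from (2) that $F_P(\omega^*)=\mathrm{OPT}$ and $\mathrm{OPT}_T=T\cdot\mathrm{OPT}$. $\square$

### B.6 Proof of Corollary 1

Let $a_t=\|\omega_t-\omega^*\|$. At every context, the learner's decision loses at most $\gamma_t$ at price $\omega_t$. If $M(x)>\gamma_t+2D_va_t$, then the best vertex at $\omega^*$ is best at $\omega_t$ by more than $\gamma_t$, so the learner selects it. Therefore,
$$\varepsilon_t(\omega_t)\le\kappa\gamma_t^2+2D_v\kappa\gamma_ta_t.$$
Substitute this into (13) with $\tau=T$ and $\delta_t=0$. Cauchy–Schwarz and Lemma 1, applied on each sample path, give
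$$\mathrm{Reg}_T\le\kappa E+\mathbb E\,\mathcal C\Big(8D_v^2\Big(\ell+\kappa^2\sum_t\gamma_t^2\Big)\Big)+8ZD_v\ell.$$
The claim follows from $\mathcal C(cs)\le c\,\mathcal C(s)$ for $c\ge1$. $\square$
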